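# Sharp Limits on the Value of Singular Value Information for LSQR and CG Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study guaranteed 2-norm error bounds for LSQR on overdetermined least-squares problems of full column rank, in exact arithmetic. Hallman found the best bound that can be deduced from the Golub–Kahan process and a lower bound $\tilde\sigma$ on the smallest singular value, and suggested using further information to improve it. We determine how many iterations such information can save. Suppose that every singular value is known to lie between its true value and the next smaller one ($\tilde\sigma$ for the smallest). Then at most one iteration is saved, for every right-hand side and every tolerance. In particular, upper bounds on all the singular values together are worth at most one iteration. Raising one lower endpoint of these enclosures by an arbitrarily small amount can, on suitable problems, save $\lfloor\kappa/3\rfloor$ iterations, where $\kappa=\|A\|_2/\tilde\sigma\ge6$. We also express the largest saving available from any rotation-invariant information exactly in terms of a weighted Chebyshev problem. It lies between $0.57(\kappa-1)$ and $0.66\kappa+3$, and it is attained by knowing the singular values alone. The results carry over to the conjugate gradient (CG) method.

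**Key words.** LSQR, conjugate gradient method, Golub–Kahan process, error bounds, stopping criteria, interlacing, Gauss–Radau quadrature

**AMS subject classifications.** 65F10, 65F20, 15A18, 41A50

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$, with $m>n$, have singular values $\sigma_1\ge\dots\ge\sigma_n>0$, and consider the problem

$$\min_x\|Ax-b\|_2 \tag{LS}$$

with solution $x_*=A^\dagger b$. The $k$th iterate $x_k$ of LSQR [11] has the smallest residual $r_k=b-Ax_k$ among the points of the Krylov subspace $\mathcal K_k=\mathcal K_k(A^TA,A^Tb)$. To stop with a guarantee on the error, one needs some knowledge of $A$ beyond the products already computed. The usual assumption is a bound $0<\tilde\sigma\le\sigma_n$, which leads to error bounds through Gauss–Radau quadrature [3, 5].

Hallman [7] settled what can be deduced from $\tilde\sigma$ alone. After $k$ iterations the solution is confined to a truncated ellipsoid $\mathcal G_k$, and each interior point of $\mathcal G_k$ solves some problem that is consistent with the data. He concluded that better guaranteed bounds would require more information about the problem.

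There is reason to look for such information, since Gauss–Radau bounds can trail the true error by many iterations [10]. Some of it is also easy to obtain: an upper bound on $\|A\|_2$ is usually cheaper than $\tilde\sigma$ itself. The sharpness proof in [7] controls only the smallest singular value of the matrices it constructs, so it does not apply once such a bound is known. In fact, an upper bound on $\|A\|_2$ can shrink the set of possible solutions to a single point (Example 3.6).

Two earlier results suggest measuring the benefit in iterations. Traub and Woźniakowski [14] showed that, when the goal is a small *residual*, the minimal residual method is within one product of the best use of Krylov information on any orthogonally invariant class of matrices. Li, Sra, and Jegelka [9, sect. 4] considered the *scalar* $\bar b^T\bar A^{-1}\bar b$ for positive definite $\bar A$. They showed that the Radau and Lobatto rules that use an upper bound on the spectrum are matched, at most one step later, by rules that do not. Neither result covers the error in the solution vector.

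### 1.1. Summary of main results

We compare Hallman's stopping rule with the best possible rule that sees the same Golub–Kahan process and is also given side information about $A$. The second rule may return any point and do any amount of computation. The difference between the two stopping times is the *saving* (Definition 2.2).

Our first result concerns the side information that the unknown matrix $A'$ satisfies

$$\sigma_{i+1}\le\sigma_i(A')\le\sigma_i\quad(1\le i\le n),\qquad \sigma_{n+1}:=\tilde\sigma. \tag{1.1}$$

This implies every valid upper bound on a singular value or on a unitarily invariant norm. It also determines, to within one, the number of singular values below any threshold.

- The information (1.1) saves at most one iteration on every problem (Corollary 3.4). More strongly, if $n\ge k+2$ and $x_k\ne x_*$, then the convex hull of the solutions still possible after $k-1$ iterations contains all of $\mathcal G_k$ (Theorem 3.1).
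- If the $N$ leading singular triplets are known as well, the saving is at most $N+1$, and this is attained (Theorem 3.5 and Example 3.6).
- The lower endpoints in (1.1) cannot be raised. For $\kappa\ge6$ there are problems with $\sigma_1=\kappa\tilde\sigma$ on which one more lower bound saves at least $\lfloor\kappa/3\rfloor$ iterations, although it exceeds the endpoint in (1.1) by as little as we please (Theorem 4.1). The analogue of the Traub–Woźniakowski theorem for the error therefore fails for Hallman's rule.
- Over all problems with $\sigma_1\le\kappa\tilde\sigma$ and all tolerances, the largest saving from information invariant under $A\mapsto AQ$, with $Q$ orthogonal, is given exactly by a weighted Chebyshev problem. It lies between $0.57(\kappa-1)$ and $0.66\kappa+3$ (Theorem 5.1).

All of these statements assume exact arithmetic.

### 1.2. Organization

Section 2 recalls the ellipsoidal bound and defines the saving. Section 3 treats the enclosures (1.1), and section 4 shows what happens when one of them is tightened. Section 5 finds the largest possible saving. Section 6 transfers the results to CG, and section 7 concludes.

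### 1.3. Notation

From now on we scale $A$ so that $\tilde\sigma=1$. Unmarked norms are 2-norms. We write $\bar A=A^TA$ and $\bar b=A^Tb$. The eigenvalues of $\bar A$ are $\lambda_1\le\dots\le\lambda_n$, and $\lambda_0:=1$. A prime marks a quantity belonging to another matrix $A'$ with the same $b$.

The set $\mathcal P_k$ consists of the real polynomials $p$ of degree at most $k$ with $p(0)=1$. The unit point mass at $y$ is $\delta_y$. The radius of a set $\mathcal F\subset\mathbb R^n$ is

$$\operatorname{rad}\mathcal F=\inf_{x\in\mathbb R^n}\sup_{z\in\mathcal F}\|x-z\|.$$

## 2. Background

### 2.1. The Golub–Kahan process

Let $\omega$ be the spectral measure of the problem, defined by $\int f\,d\omega=\bar b^Tf(\bar A)\bar b$, and let $t$ be its number of atoms. LSQR reaches $x_*$ at iteration $t$.

For $k\le t$ the Golub–Kahan process produces an orthonormal basis $V_k=[v_1,\dots,v_k]$ of $\mathcal K_k$, with $\bar b=\bar\beta_1v_1$. The matrix $T_k=V_k^T\bar AV_k$ is tridiagonal, with positive off-diagonal entries $\bar\beta_2,\dots,\bar\beta_k$, and $x_k=V_kT_k^{-1}\bar\beta_1e_1$. If $J$ is any symmetric tridiagonal matrix with leading block $T_k$, then

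$$\int f\,d\omega=\bar\beta_1^2\,e_1^Tf(J)e_1\qquad(\deg f\le2k-1). \tag{2.1}$$

If $k<t$ and $J_{k+1,k}=\bar\beta_{k+1}$, this also holds in degree $2k$; see [5].

The points of $\mathcal K_{k+1}$ are the vectors $x(p)=\bar A^{-1}(I-p(\bar A))\bar b$ with $p\in\mathcal P_{k+1}$, and

$$\|x(p)-x_*\|^2=\int\frac{p(\lambda)^2}{\lambda^2}\,d\omega. \tag{2.2}$$

### 2.2. The ellipsoidal bound

For $0\le k<t$, let $\widetilde T_{k+1}$ be $T_{k+1}$ with its last diagonal entry changed so that its smallest eigenvalue is $1$. Put

$$\tilde x_{k+1}=V_{k+1}\widetilde T_{k+1}^{-1}\bar\beta_1e_1,\qquad \Delta_k=\bar b^T(\tilde x_{k+1}-x_k).$$

Let $\mathcal G_k$ be the set of points $x_k+s(\tilde x_{k+1}-x_k)+w$ such that

$$0\le s\le1,\qquad s\Delta_k\le\|r_k\|^2,\qquad V_{k+1}^Tw=0,\qquad\|w\|^2\le s(1-s)\Delta_k. \tag{2.3}$$

In the notation of [7], $\Delta_k=\tilde\phi_{k+1}^2$ and $\mathcal G_k=\mathcal E^{(G)}_{k+1}$. Hallman proves that $x_*\in\mathcal G_k$ [7, Thm. 3.6]. He also gives a point whose error is at most $\varrho_k$ [7, eqs. (3.25), (3.27)], where

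$$\varrho_k^2=\max\bigl\{u(1-u/\Delta_k):0\le u\le\min(\Delta_k,\|r_k\|^2)\bigr\}. \tag{2.4}$$

For $k\ge t$ we set $\Delta_k=\varrho_k=0$. The right side of (2.4) is nondecreasing in both $\Delta_k$ and $\|r_k\|$. We always have $\varrho_k\le\frac12\Delta_k^{1/2}$, with equality when $\Delta_k\le2\|r_k\|^2$.

### 2.3. Side information

The first $k$ iterations use $2k+1$ products with $A$ or $A^T$. Given $b$, their output determines, and is determined by, the first $2k+1$ terms of the sequence

$$A^Tb,\quad AA^Tb,\quad A^TAA^Tb,\quad\dots. \tag{2.5}$$

The following definition is modeled on [7, Def. 3.7].

**Definition 2.1.** A matrix $A'\in\mathbb R^{m\times n}$ is *$k$-indistinguishable* from $A$ if replacing $A$ by $A'$ leaves the first $2k+1$ terms of (2.5) unchanged.

In that case $\bar b'=\bar b$ and $\bar A'^j\bar b=\bar A^j\bar b$ for $j\le k$. Consequently

$$x'(p)=x(p)\quad(p\in\mathcal P_{k+1}),\qquad\int f\,d\omega'=\int f\,d\omega\quad(\deg f\le2k). \tag{2.6}$$

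**Definition 2.2.** *Side information* is a set $\mathcal I\ni A$ of $m\times n$ matrices whose singular values are all at least $1$. The solutions still possible after $k$ iterations form the set

$$\mathcal F_k(\mathcal I)=\{A'^\dagger b:\ A'\in\mathcal I\text{ is $k$-indistinguishable from }A\}.$$

The *saving* at tolerance $\varepsilon>0$ is

$$\min\{k:\varrho_k\le\varepsilon\}-\min\{k:\operatorname{rad}\mathcal F_k(\mathcal I)\le\varepsilon\}.$$

The radius of $\mathcal F_k(\mathcal I)$ is the smallest error that can be guaranteed from $\mathcal I$ and $k$ iterations. Enlarging $\mathcal I$ cannot increase the saving.

### 2.4. A polynomial formula

Let $\Gamma_k$ be the set of real polynomials $g$ of degree at most $2k$ with $g(1)=1$, and define

$$F_g(\lambda)=\bigl|g\bigl(\mathrm i\sqrt{\lambda-1}\bigr)\bigr|^2\qquad(\lambda\ge1).$$

If $g\in\Gamma_k$ and $h\in\Gamma_d$, then $gh\in\Gamma_{k+d}$ and $F_{gh}=F_gF_h$. If $p\in\mathcal P_k$, then $g(z)=p(1-z^2)$ belongs to $\Gamma_k$ and $F_g=p^2$.

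The next lemma combines the classical remainders of the Gauss and Gauss–Radau rules [5]. It is a version of the formula for the radius of a Weyl circle [1].

**Lemma 2.3.** *The functions $F_g$ with $g\in\Gamma_k$ are exactly the polynomials*

$$\frac{p(\lambda)^2+(\lambda-1)q(\lambda)^2}{\lambda},\qquad p,q\in\mathcal P_k. \tag{2.7}$$

*For every $k\ge0$,*

$$\Delta_k=\min_{g\in\Gamma_k}\int F_g\,d\omega. \tag{2.8}$$

*Proof.* Separating even and odd parts, write $(1+z)g(z)=p(1-z^2)+z\,q(1-z^2)$. Evaluation at $z=\pm1$ shows that this is a bijection between $\Gamma_k$ and $\mathcal P_k\times\mathcal P_k$. Taking squared moduli at $z=\mathrm i\sqrt{\lambda-1}$ gives (2.7). The numerator there vanishes at $0$, so $F_g$ is a polynomial of degree at most $2k$.

If $k\ge t$, we can take $p=q$ to vanish on the support of $\omega$. Suppose that $k<t$, and let $\tilde\omega$ be the spectral measure of $(\widetilde T_{k+1},\bar\beta_1e_1)$. By (2.1) in degree $2k$,

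$$\int F_g\,d\omega=\int\frac{p^2}{\lambda}\,d\tilde\omega+\int\frac{\lambda-1}{\lambda}\,q^2\,d\tilde\omega.$$

The last integral is nonnegative. It is zero when $q$ vanishes at the $k$ eigenvalues of $\widetilde T_{k+1}$ other than $1$. The minimum of the preceding integral is the squared energy error of the $k$th CG iterate for $\widetilde T_{k+1}y=\bar\beta_1e_1$. This equals $\bar\beta_1^2(e_1^T\widetilde T_{k+1}^{-1}e_1-e_1^TT_k^{-1}e_1)=\Delta_k$, where the second term is absent if $k=0$. ∎

It follows that $\Delta_k$ and $\varrho_k$ are nonincreasing in $k$ and positive for $k<t$. For any finitely supported measure $\nu$ on $[1,\infty)$, we write $\Delta_k(\nu)$ for the right side of (2.8) with $\nu$ in place of $\omega$.

## 3. Interlacing enclosures

Let $\mathcal I_0$ be the set of $m\times n$ matrices satisfying (1.1). We show that Hallman's region is generated by matrices in $\mathcal I_0$ that reproduce every product computed so far except the last.

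**Theorem 3.1.** *Let $1\le k<t$ and $n\ge k+2$. For each $z\in\mathcal G_k$ there are matrices $A_+,A_-\in\mathcal I_0$, both leaving the first $2k$ terms of (2.5) unchanged, such that $z$ lies on the segment from $A_-^\dagger b$ to $A_+^\dagger b$. In particular,*

$$\mathcal G_k\subseteq\operatorname{conv}\mathcal F_{k-1}(\mathcal I_0).$$

The proof uses two lemmas. The first locates the eigenvalues of a family of tridiagonal matrices, and the second embeds those matrices in least-squares problems.

### 3.1. Separation lemma

Fix $1\le k<t$ and put $\beta=\bar\beta_{k+1}$. Since $T_{k+1}$ is unreduced,

$$\lambda_{\min}(T_k)>\lambda_{\min}(T_{k+1})\ge\lambda_1\ge1. \tag{3.1}$$

We may therefore define $\mu=e_k^T(T_k-I)^{-1}e_k$ and

$$T(\tau)=\begin{bmatrix}T_k&\tau\beta e_k\\ \tau\beta e_k^T&1+\tau^2\beta^2\mu\end{bmatrix},\qquad0\le\tau\le1.$$

The Schur complement of $T_k-I$ in $T(\tau)-I$ is zero, so $T(\tau)$ has smallest eigenvalue $1$. In particular, $T(1)=\widetilde T_{k+1}$. The eigenvalues are simple, because $T(\tau)$ is unreduced for $\tau>0$ and $T(0)=T_k\oplus1$. We denote them by $1=\theta_1<\dots<\theta_{k+1}$.

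**Lemma 3.2.** *There are indices $1\le j_1<\dots<j_{k+1}\le n$ such that $\lambda_{j_i-1}\le\theta_i\le\lambda_{j_i}$ for each $i$.*

*Proof.* Since $T_{k+1}\succeq I$, its last diagonal entry is at least $1+\beta^2\mu$. Thus $0\preceq T(1)-I\preceq T_{k+1}-I$. Moreover, $T(\tau)-I=D(T(1)-I)D$ for the contraction $D=\operatorname{diag}(I_k,\tau)$. Hence $\theta_{k+1}\le\lambda_n$.

Next we show that each interval $[\theta_i,\theta_{i+1})$, $1\le i\le k$, contains an eigenvalue of $\bar A$. For $i=1$, (3.1) and Cauchy interlacing give $1\le\lambda_1<\lambda_{\min}(T_k)\le\theta_2$.

For $i\ge2$ we adapt the classical separation argument for quadrature nodes; compare [13, sect. 3.41]. The polynomial

$$f(\lambda)=(\lambda-1)(\lambda-\theta_i)(\lambda-\theta_{i+1})\prod_{l\notin\{1,i,i+1\}}(\lambda-\theta_l)^2$$

has degree $2k-1$ and annihilates $T(\tau)$. By (2.1), $\int f\,d\omega=0$. If $[\theta_i,\theta_{i+1})$ contained no eigenvalue of $\bar A$, then $f$ would be nonnegative on the support of $\omega$. That support would then lie among the $k$ points $\theta_l$ with $l\ne i$, contradicting $t>k$.

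Now let $j_i$ be the least $j\ge1$ with $\lambda_j\ge\theta_i$. It exists because $\theta_{k+1}\le\lambda_n$, and it satisfies $\lambda_{j_i-1}\le\theta_i\le\lambda_{j_i}$. For $i\le k$ we have just shown that $\lambda_{j_i}<\theta_{i+1}$, so $j_{i+1}>j_i$. ∎

### 3.2. Constructing the matrices

**Lemma 3.3.** *Let $1\le k<t$, and let $s\in[0,1]$ satisfy $s\Delta_k\le\|r_k\|^2$. There are numbers $\tau\in[0,1]$ and $\eta$ with*

$$\eta^2(1-\tau^2)=s(1-s)\Delta_k \tag{3.2}$$

*and the following property. For every unit vector $v$ with $V_k^Tv=0$, some $A'\in\mathcal I_0$ leaves the first $2k$ terms of (2.5) unchanged and satisfies*

$$A'^\dagger b=x_k+s(\tilde x_{k+1}-x_k)+\eta(v-\tau v_{k+1}). \tag{3.3}$$

*Proof.* We first solve the system with matrix $T(\tau)$. Define

$$\chi=\beta^2(\mu-e_k^TT_k^{-1}e_k)>0,\qquad h=v_{k+1}-\beta V_kT_k^{-1}e_k,\qquad\gamma=\bar b^Th=-\beta\bar\beta_1e_k^TT_k^{-1}e_1.$$

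The Schur complement of $T_k$ in $T(\tau)$ is $1+\tau^2\chi$. With $W=[V_k,v]$, block elimination gives

$$y:=WT(\tau)^{-1}\bar\beta_1e_1=x_k+\eta\tau h+\eta(v-\tau v_{k+1}),\qquad\eta=\frac{\tau\gamma}{1+\tau^2\chi}.$$

The case $\tau=1$, $v=v_{k+1}$ shows that $\tilde x_{k+1}-x_k=\gamma h/(1+\chi)$ and $\Delta_k=\gamma^2/(1+\chi)$.

Choose $\tau\in[0,1]$ so that

$$s=\frac{\tau^2(1+\chi)}{1+\tau^2\chi},\qquad\text{and hence}\qquad1-s=\frac{1-\tau^2}{1+\tau^2\chi}.$$

Then (3.2) holds, and $y$ is the right side of (3.3). Since $\bar b$ is orthogonal to $v$ and $v_{k+1}$, and $\|r_k\|^2=\|b\|^2-\bar b^Tx_k$, we also have

$$\bar b^Ty=\bar b^Tx_k+s\Delta_k\le\|b\|^2. \tag{3.4}$$

We next build the normal matrix. Let $\Lambda$ be the diagonal matrix of those $\lambda_j$ whose indices are not selected in Lemma 3.2. Complete $W$ to an orthogonal matrix $[W,W_\perp]$, and set

$$\bar A'=WT(\tau)W^T+W_\perp\Lambda W_\perp^T. \tag{3.5}$$

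Its eigenvalues are obtained from $\lambda_1,\dots,\lambda_n$ by replacing each $\lambda_{j_i}$ with $\theta_i$. The new list satisfies $\lambda_{j-1}\le\lambda_j'\le\lambda_j$ for all $j$, so it is still ordered. Furthermore,

$$\bar A'V_{k-1}=\bar AV_{k-1},\qquad V_k^T\bar A'V_k=T_k,\qquad\bar A'^{-1}\bar b=y. \tag{3.6}$$

It remains to factor $\bar A'$ suitably. By (3.4), the matrix

$$\begin{bmatrix}\|b\|^2&\bar b^T\\ \bar b&\bar A'\end{bmatrix}$$

is positive semidefinite. Because $m\ge n+1$, it is the Gram matrix of the columns of some $[\hat b,\hat A]\in\mathbb R^{m\times(n+1)}$. By (3.6), the matrices $[\hat b,\hat AV_k]$ and $[b,AV_k]$ have equal Gram matrices. Hence an orthogonal matrix $U$ maps the first to the second.

Put $A'=U\hat A$. Then

$$A'^TA'=\bar A',\qquad A'^Tb=\bar b,\qquad A'V_k=AV_k.$$

The first identity gives $A'\in\mathcal I_0$, and the first two give $A'^\dagger b=y$. Finally, for $j\le k-1$, (3.6) gives $\bar A'^j\bar b=\bar A^j\bar b\in\mathcal K_k$, and therefore $A'\bar A'^j\bar b=A\bar A^j\bar b$. These are the first $2k$ terms of (2.5). ∎

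*Proof of Theorem 3.1.* Write $z=x_k+s(\tilde x_{k+1}-x_k)+w$ as in (2.3). Since $n\ge k+2$, we can write $w=\zeta u$ for a unit vector $u$ orthogonal to $V_{k+1}$. Apply Lemma 3.3 with $v=\tau v_{k+1}\pm\sqrt{1-\tau^2}\,u$. The two solutions are

$$x_k+s(\tilde x_{k+1}-x_k)\pm\eta\sqrt{1-\tau^2}\,u.$$

By (2.3) and (3.2), $|\zeta|\le|\eta|\sqrt{1-\tau^2}$, so $z$ lies between them. ∎

The entries of $\Lambda$ in (3.5) can be increased without affecting the products or the solution. By increasing one entry we can arrange $\|A_\pm\|_F=\|A\|_F$, or alternatively $\|A_\pm\|_2=\|A\|_2$. The inclusion in Theorem 3.1 therefore also holds when (1.1) is replaced by $\sigma_n(A')\ge1$ together with the exact value of either norm.

### 3.3. Consequences for stopping rules

Under the hypotheses of Theorem 3.1, convexity gives

$$\sup_{z\in\mathcal F_{k-1}(\mathcal I_0)}|||x-z|||\ \ge\ \max_{z\in\mathcal G_k}|||x-z|||$$

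for every point $x$ and every seminorm $|||\cdot|||$. Thus any error bound deduced from (1.1), normwise or componentwise, follows one iteration later from $\tilde\sigma$ alone. For the optimal 2-norm bound, no restriction on $k$ is needed.

**Corollary 3.4.** *For every $k\ge0$, $\operatorname{rad}\mathcal F_k(\mathcal I_0)\ge\varrho_{k+1}$. Hence any side information $\mathcal I\supseteq\mathcal I_0$ saves at most one iteration, at every tolerance.*

*Proof.* If $k+1\ge t$, then $\varrho_{k+1}=0$. Otherwise apply Lemma 3.3 with $k+1$ in place of $k$, choosing $s$ so that $u=s\Delta_{k+1}$ attains the maximum in (2.4). The choices $v=\pm v_{k+2}$ give two points of $\mathcal F_k(\mathcal I_0)$ at distance $2|\eta|$. By (3.2), $|\eta|\ge\varrho_{k+1}$. ∎

The leading part of the singular value decomposition is sometimes known accurately. Fix such a decomposition of $A$. For $0\le N<n$, let $\mathcal I_N$ consist of the matrices in $\mathcal I_0$ that share its $N$ leading singular triplets.

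**Theorem 3.5.** *For every $k\ge0$, $\operatorname{rad}\mathcal F_k(\mathcal I_N)\ge\varrho_{k+N+1}$. Hence $\mathcal I_N$ saves at most $N+1$ iterations.*

*Proof.* In the bases of singular vectors, write $A=A_1\oplus A_2$ and $b=(b_1,b_2)$, where $A_1=\operatorname{diag}(\sigma_1,\dots,\sigma_N)$. Suppose that $A_2'$ satisfies the enclosures (1.1) formed from $A_2$ and is $k$-indistinguishable from $A_2$ for the vector $b_2$. Then $A_1\oplus A_2'$ lies in $\mathcal I_N$ and is $k$-indistinguishable from $A$. By Corollary 3.4,

$$\operatorname{rad}\mathcal F_k(\mathcal I_N)\ge\varrho_{k+1}(A_2,b_2).$$

The polynomial $\pi(\lambda)=\prod_{i\le N}(1-\lambda/\sigma_i^2)$ annihilates $A_1^2$ and takes values in $[0,1]$ on $[0,\sigma_{N+1}^2]$. Multiplying a minimizer in (2.8) for $(A_2,b_2)$ by $\pi(1-z^2)$ gives

$$\Delta_{k+N+1}(A,b)\le\Delta_{k+1}(A_2,b_2).$$

Likewise, the formula $\|r_j\|=\min_{p\in\mathcal P_j}\|p(AA^T)b\|$ gives $\|r_{k+N+1}(A,b)\|\le\|r_{k+1}(A_2,b_2)\|$. The result follows from the monotonicity of (2.4). ∎

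### 3.4. Tightness

**Example 3.6.** Let $N\ge0$. Suppose that $\sigma_n=1$ and that the $N$ largest singular values are simple. Suppose also that $\bar A$ has $t\ge N+2$ distinct eigenvalues, each of which is an atom of $\omega$. Put $k=t-N-1$, and let $1=y_0<\dots<y_k$ be the distinct eigenvalues of $A_2^TA_2$.

Any $k$-indistinguishable matrix in $\mathcal I_N$ has the form $A_1\oplus A_2'$, where the spectrum of $A_2'^TA_2'$ lies in $[y_0,y_k]$. The polynomial

$$(\lambda-y_0)(y_k-\lambda)\prod_{0<i<k}(\lambda-y_i)^2$$

has degree $2k$ and is nonnegative on that interval. By (2.6), its integral against the spectral measure of $(A_2',b_2)$ is zero. That measure is therefore supported on $y_0,\dots,y_k$.

Take $p\in\mathcal P_{k+1}$ vanishing at these points. Then (2.2) and (2.6) give $A_2'^\dagger b_2=A_2^\dagger b_2$. Thus $\mathcal F_k(\mathcal I_N)=\{x_*\}$, whereas $\varrho_{k+N}=\varrho_{t-1}>0$. For every $\varepsilon<\varrho_{t-1}$ the saving is exactly $N+1$.

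When $N=0$, the argument uses only the bounds $\sigma_n(A')\ge1$ and $\|A'\|_2\le\sigma_1$.

## 4. A second lower bound

The enclosures (1.1) allow the number of singular values below a threshold to be one larger than it really is. Exact counts are known to be valuable for eigenvalue problems, where they underlie the bounds of Temple and Lehmann [2]. The next theorem measures their effect on stopping times.

**Theorem 4.1.** *Let $\kappa\ge6$, $j\ge1$, and $1<s_1<\dots<s_j<2$. There are a problem (LS) and a tolerance with the following properties. The $j$ smallest singular values of $A$ are $s_1,\dots,s_j$, the others lie in $[3,\kappa]$, and $\sigma_1=\kappa$. The side information*

$$\mathcal I=\{A':\ \sigma_n(A')\ge1,\ \ \sigma_{n-j}(A')\ge2\}$$

*saves at least $\lfloor\kappa/3\rfloor$ iterations.*

For this matrix, (1.1) includes the bound $\sigma_{n-j}(A')\ge s_j$, and $s_j$ may be arbitrarily close to $2$. When $j\ge2$, we may at the same time take $s_1$ arbitrarily close to $\tilde\sigma=1$.

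We specify examples through their spectral measures. Given $\omega=\sum_{i=1}^nw_i\delta_{\lambda_i}$ on $[1,\infty)$, take

$$A=\begin{bmatrix}\operatorname{diag}(\lambda_i^{1/2})\\0\end{bmatrix}\in\mathbb R^{(n+1)\times n},\qquad b_i=(w_i/\lambda_i)^{1/2}\quad(i\le n),\qquad b_{n+1}^2=\sum_iw_i. \tag{4.1}$$

Then $\Delta_k\le\Delta_0=b_{n+1}^2\le\|r_k\|^2$, so $\varrho_k=\frac12\Delta_k(\omega)^{1/2}$ for all $k$. Repeating the largest $\lambda_i$ with zero weight makes $n$ as large as desired and changes none of the arguments below.

**Lemma 4.2.** *Let $y_1,\dots,y_j>1$ be distinct, and put $p_0(\lambda)=\prod_i(1-\lambda/y_i)$. Let $\nu$ be a finitely supported measure on $[1,\infty)\setminus\{y_1,\dots,y_j\}$, and define*

$$\omega_M=M\sum_{i=1}^j\delta_{y_i}+p_0^{-2}\,\nu.$$

*Then, for each $d\ge0$, $\Delta_{j+d}(\omega_M)\to\Delta_d(\nu)$ as $M\to\infty$.*

*Proof.* Multiplying a minimizer for $\nu$ by $p_0(1-z^2)$ shows that $\Delta_{j+d}(\omega_M)\le\Delta_d(\nu)$. The left side is nondecreasing in $M$, so it has a limit.

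For $M\ge1$, take a minimizer $g_M\in\Gamma_{j+d}$. Form the vector of its values at the points $\mathrm i\sqrt{\lambda-1}$, where $\lambda$ runs over the support of $\omega_M$. These vectors are bounded and lie in a fixed finite-dimensional affine space. Along a sequence $M\to\infty$ they therefore converge to the vector of values of some $g\in\Gamma_{j+d}$.

Since $MF_{g_M}(y_i)$ is bounded, $g$ vanishes at each $\mathrm i\sqrt{y_i-1}$. Being real, it also vanishes at their conjugates. These $2j$ points are distinct, so $g(z)=p_0(1-z^2)g_1(z)$ with $g_1\in\Gamma_d$. Hence

$$\lim_{M\to\infty}\Delta_{j+d}(\omega_M)\ge\int F_g\,p_0^{-2}\,d\nu=\int F_{g_1}\,d\nu\ge\Delta_d(\nu).\qquad∎$$

*Proof of Theorem 4.1.* Put $d=\lfloor\kappa/3\rfloor-1\ge1$. We choose $\nu$ as in the classical worst-case examples for CG [6]. Let $\xi_0,\dots,\xi_d$ be the extremal points of the Chebyshev polynomial of degree $d$ on $[9,\kappa^2]$, and let $\ell_0,\dots,\ell_d$ be their Lagrange polynomials. The numbers $\ell_i(0)$ alternate in sign, so interpolating the Chebyshev polynomial gives

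$$C:=\sum_i|\ell_i(0)|=\cosh\bigl(2d\operatorname{artanh}(3/\kappa)\bigr)\le\cosh2.$$

Here we used $\operatorname{artanh}x\le x/(1-x)$.

Let $\nu=C^{-1}\sum_i|\ell_i(0)|\,\delta_{\xi_i}$, which is a probability measure. For $q\in\mathcal P_d$, the Cauchy–Schwarz inequality gives

$$1=\Bigl(\sum_i\ell_i(0)q(\xi_i)\Bigr)^2\le C^2\int q^2\,d\nu.$$

Since $(\lambda-1)/\lambda\ge8/9$ on the support of $\nu$, (2.7) yields

$$\Delta_d(\nu)\ge\frac{8}{9\cosh^22}>0.0628>\frac1{16}.$$

Now set $y_i=s_i^2$ and take the problem (4.1) with the measure $\omega_M$ of Lemma 4.2. Fix $\varepsilon$ with $\frac18<\varepsilon<\frac12\Delta_d(\nu)^{1/2}$. For large $M$ we have $\varrho_{j+d}>\varepsilon$, so Hallman's rule needs at least $j+d+1$ iterations. We show that $j$ iterations suffice when $\mathcal I$ is known.

Let $A'\in\mathcal I$ be $j$-indistinguishable from $A$. By (2.6), $\int p_0^2\,d\omega'=1$. Take $p=(1-\lambda/8)p_0\in\mathcal P_{j+1}$. By (2.2) and (2.6),

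$$\|x(p)-A'^\dagger b\|^2=\int\Bigl(\frac1\lambda-\frac18\Bigr)^2p_0^2\,d\omega'\le\frac1{64}+\int_{[1,4)}p_0^2\,d\omega'. \tag{4.2}$$

Choose $\alpha>0$ so that the intervals $J_i=(y_i-\alpha,y_i+\alpha)$ are disjoint and lie in $(1,4)$. Put $f_i=p_0/(\lambda-y_i)$, so that $|f_i|\le|p_0|/\alpha$ outside $J_i$. Applying (2.6) to $f_i^2$ and to $f_ip_0$ gives

$$\int_{J_i}f_i^2\,d\omega'\ge Mf_i(y_i)^2-\alpha^{-2},\qquad\Bigl|\int_{J_i}f_ip_0\,d\omega'\Bigr|\le\frac2\alpha.$$

For large $M$, the first inequality forces an atom of $\omega'$ in every $J_i$. Since $A'\in\mathcal I$, the measure $\omega'$ has at most $j$ atoms below $4$. There is thus exactly one in each $J_i$, and none elsewhere in $[1,4)$.

For a single atom the Cauchy–Schwarz inequality is an equality, so

$$\int_{J_i}p_0^2\,d\omega'=\frac{\bigl(\int_{J_i}f_ip_0\,d\omega'\bigr)^2}{\int_{J_i}f_i^2\,d\omega'}\le\frac4{\alpha^2Mf_i(y_i)^2-1}.$$

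The last integral in (4.2) therefore tends to zero as $M\to\infty$, uniformly in $A'$. For large $M$ we obtain $\operatorname{rad}\mathcal F_j(\mathcal I)\le\varepsilon$, and the saving is at least $d+1$. ∎

## 5. The largest possible saving

Call $\mathcal I$ *rotation invariant* if $A'Q\in\mathcal I$ whenever $A'\in\mathcal I$ and $Q$ is orthogonal. This covers any information about the singular values, about $\|x_*\|$, or about the optimal residual. It even covers complete knowledge of $AA^T$.

For $\kappa>1$, define

$$c_d=\frac12\min_{g\in\Gamma_d}\ \max_{1\le\lambda\le\kappa^2}\lambda\,F_g(\lambda)^{1/2},\qquad S(\kappa)=1+\min\{d\ge0:c_d\le1\}. \tag{5.1}$$

This is a weighted Chebyshev problem on a segment of the imaginary axis. Its unweighted counterpart was studied by Freund and Ruscheweyh [4].

**Theorem 5.1.** *Let $\kappa>1$. Over all problems (LS) of any size with $1\le\sigma_n\le\sigma_1\le\kappa$, all tolerances, and all rotation-invariant side information, the largest saving is exactly $S(\kappa)$. It is attained when the side information is the list of singular values of $A$. Moreover,*

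$$0.57(\kappa-1)<S(\kappa)<0.66\kappa+3. \tag{5.2}$$

We prove the upper bound, the attainment, and (5.2) in turn.

### 5.1. The upper bound

We use a reflection, a standard device in information-based lower bounds; compare [14]. Let $\Pi$ be the orthogonal projector onto $\mathcal K_{k+1}$, and put $Q=2\Pi-I$. Since $Q$ fixes $\bar A^j\bar b$ for $j\le k$, the matrix $AQ\in\mathcal I$ is $k$-indistinguishable from $A$. Its solution is $Qx_*$, and therefore

$$\operatorname{rad}\mathcal F_k(\mathcal I)\ge\tfrac12\|x_*-Qx_*\|=\|x_*-\Pi x_*\|.$$

Write $\Pi x_*=x(p)$ with $p\in\mathcal P_{k+1}$, and let $g$ attain the minimum in (5.1). Using $p(1-z^2)g(z)$ in (2.8), and then (2.2), we find

$$4\varrho_{k+1+d}^2\le\Delta_{k+1+d}\le\int p^2F_g\,d\omega\le4c_d^2\int\frac{p^2}{\lambda^2}\,d\omega=4c_d^2\,\|x_*-\Pi x_*\|^2.$$

Thus $\varrho_{k+1+d}\le c_d\operatorname{rad}\mathcal F_k(\mathcal I)$ for all $k$ and $d$. Taking $d=S(\kappa)-1$ shows that the saving is at most $S(\kappa)$.

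### 5.2. Attainment

If $S(\kappa)=1$, use Example 3.6 with $N=0$ and singular values $1$ and $\kappa$. Otherwise put $d=S(\kappa)-2$, so that $c_d>1$.

The functions $g\mapsto\lambda^2F_g(\lambda)$ are convex quadratics on the affine space $\Gamma_d$, indexed by a compact interval. At a minimizer $g_*$ of their maximum, zero is a finite convex combination of the gradients of the active functions. This is the usual characterization of best uniform approximations [12].

Let $\nu$ be the probability measure on $[1,\kappa^2]$ given by that combination. Then $g_*$ is a stationary point, and hence a minimizer, of the convex function $g\mapsto\int\lambda^2F_g\,d\nu$. It follows that

$$\Delta_d(\lambda^2\nu)=4c_d^2.$$

Let $k$ be the number of atoms of $\nu$. Choose $k+1$ distinct points $y_i\in(1,\kappa^2)$ outside its support, and let $p_0\in\mathcal P_{k+1}$ vanish at them. Take the problem (4.1) with measure

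$$\omega_M=M\sum_{i=1}^{k+1}\delta_{y_i}+\lambda^2p_0^{-2}\,\nu.$$

Suppose that $A'$ has the same singular values as $A$ and is $k$-indistinguishable from it. Then $\omega'$ and $\omega_M$ are supported in the same set of $2k+1$ points. Their moments of orders $0,\dots,2k$ agree, so the two measures are equal. By (2.2) and (2.6),

$$\|x(p_0)-A'^\dagger b\|^2=\int d\nu=1.$$

The singular values therefore certify the tolerance $\varepsilon=1$ after $k$ iterations.

On the other hand, Lemma 4.2 gives $\varrho_{k+1+d}\to c_d>1$ as $M\to\infty$. For large $M$, Hallman's rule needs at least $k+d+2=k+S(\kappa)$ iterations.

### 5.3. Estimates for the Chebyshev problem

Put $\vartheta=\operatorname{artanh}(1/\kappa)$ and $a=\sqrt{\kappa^2-1}=1/\sinh\vartheta$. Then $1/\kappa\le\vartheta\le1/(\kappa-1)$.

For the upper estimate, write $\lambda=1+a^2\sin^2\varphi$. Real $\varphi$ covers $[1,\kappa^2]$, and $\varphi=\mathrm i\vartheta$ gives $\lambda=0$. For an integer $j\ge1$, the functions

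$$p=\frac{\cos2j\varphi}{\cosh2j\vartheta},\qquad q=\frac{\cot\varphi\,\sin2j\varphi}{\coth\vartheta\,\sinh2j\vartheta}$$

are polynomials in $\lambda$ and belong to $\mathcal P_j$. For real $\varphi$,

$$p^2+(\lambda-1)q^2=\frac{\cos^22j\varphi}{\cosh^22j\vartheta}+\frac{\cos^2\varphi\,\sin^22j\varphi}{\cosh^2\vartheta\,\sinh^22j\vartheta}\le\frac1{\sinh^22j\vartheta}.$$

By Lemma 2.3, the left side is $\lambda F_g$ for some $g\in\Gamma_j$. Using $g^2\in\Gamma_{2j}$ in (5.1) gives

$$c_{2j}\le\frac1{2\sinh^22j\vartheta}=\frac1{\cosh4j\vartheta-1}.$$

For $j=\lceil0.33\kappa\rceil$ we have $4j\vartheta\ge1.32>\operatorname{arcosh}2$, so $c_{2j}\le1$. Hence $S(\kappa)\le2j+1<0.66\kappa+3$.

For the lower estimate, fix $d\ge0$ and put $L=2d+2$. With $\xi=a\sin\varphi$, the function $\Omega(\xi)=\cot\varphi\,\sin L\varphi$ is a polynomial of degree $L$ in $\xi$. Its zeros are $\xi_l=a\sin(l\pi/L)$ for $l=\pm1,\dots,\pm L/2$. Direct calculation gives

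$$|\Omega(-\mathrm i)|=\kappa\sinh L\vartheta,\qquad\Bigl|\frac{d\Omega}{d\xi}(\xi_l)\Bigr|=\begin{cases}L/|\xi_l|,&|l|<L/2,\\2L/|\xi_l|,&|l|=L/2.\end{cases}$$

Let $g$ attain the minimum in (5.1), so that $|g(\mathrm i\xi)|\le2c_d/(1+\xi^2)$ on $[-a,a]$. The polynomial $\xi\mapsto g(\mathrm i\xi)$ has degree less than $L$ and equals $1$ at $\xi=-\mathrm i$. Lagrange interpolation at the points $\xi_l$, together with $|\xi_l|\le|\xi_l+\mathrm i|$, yields

$$1\le2c_d\,\frac{\kappa\sinh L\vartheta}{L}\sum_{l=1}^{L-1}\frac1{1+a^2\sin^2(l\pi/L)}.$$

The sum equals $(L/\kappa)\coth L\vartheta-1$. This follows by taking the logarithmic derivative in $\vartheta$ of the identity

$$\prod_{l=0}^{L-1}\bigl(\sinh^2\vartheta+\sin^2(l\pi/L)\bigr)=4^{1-L}\sinh^2L\vartheta.$$

Writing $y=L\vartheta$ and using $\kappa\vartheta\ge1$, we obtain

$$1\le2c_d\Bigl(\cosh y-\frac{\sinh y}y\Bigr).$$

The expression in parentheses increases with $y$ and is less than $0.493$ at $y=1.14$. Thus $c_d\le1$ requires $y>1.14$, that is, $d+1>0.57/\vartheta\ge0.57(\kappa-1)$. This proves (5.2) and completes the proof of Theorem 5.1. ∎

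## 6. Implications for the conjugate gradient method

Consider CG [8] applied to $\bar Ax=\bar b$, where $\bar A$ is symmetric and $\bar A\succeq I$. Here $k$ iterations reveal the vectors $\bar A^j\bar b$ for $j\le k$, and indistinguishability means that these vectors agree. Side information is a set of symmetric matrices $\bar A'\succeq I$. It is rotation invariant if it is closed under $\bar A'\mapsto Q^T\bar A'Q$. Hallman's region is (2.3) without the condition on $r_k$, and his bound is $\varrho_k=\frac12\Delta_k^{1/2}$ [7, Thm. 5.1].

**Theorem 6.1.** *With these definitions, the results of sections 3–5 on $\mathcal F_k$ and on the saving hold for CG, with eigenvalues in place of squared singular values and eigenpairs in place of singular triplets. In particular, the enclosures $\lambda_{j-1}\le\lambda_j(\bar A')\le\lambda_j$, $1\le j\le n$, save at most one iteration. Over systems with $I\preceq\bar A\preceq\kappa^2I$, the largest saving from rotation-invariant information is $S(\kappa)$.*

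*Proof.* In Lemma 3.3, stop at (3.6). The condition $s\Delta_k\le\|r_k\|^2$ was needed only for the subsequent factorization, so every $s\in[0,1]$ is now allowed. In Theorem 3.5, omit the comparison of residuals. In section 5.1, replace $AQ$ by $Q\bar AQ$. The remaining arguments use indistinguishability only through (2.6), which holds for CG. ∎

## 7. Conclusions

Hallman's bound uses a single number about the spectrum. It nevertheless stays within one iteration of the best bound available to a user who can place every singular value between its true value and the next one down. Estimates of norms, upper bounds on singular values, and descriptions of the spectrum that leave room for (1.1) therefore cannot give an appreciably earlier guaranteed stop. An exact count of the singular values below one threshold can save a number of iterations proportional to $\kappa$. No rotation-invariant information can save more than $S(\kappa)<0.66\kappa+3$, however small the tolerance.

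These results assume exact arithmetic and, for (LS), an overdetermined matrix of full column rank. Theorem 5.1 does not cover information tied to a basis, such as a sparsity pattern. The examples with large savings use specially weighted right-hand sides, and we have not determined how much an exact count saves for a typical one.
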